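# Privacy-Preserving Genome-Wide Variant Lookup under a Hidden Genealogy

Claude

*Autonomous unpublished manuscript*

### Highlights

- One $(\epsilon,\delta)$-private release answers all variant lookups and exploits shared ancestry without being given the genealogy
- For genomes related by $M$ mutations and $R$ recombinations, its error is at most $\big(M^{1/3}+(M\min\{M,R\})^{1/4}\big)/\epsilon$, up to logarithmic factors
- For small $\delta$, with recurrent mutation allowed, no mechanism improves this worst-case rate by more than a factor $M^{o(1)}$

## SUMMARY

Optimal privacy mechanisms are known for a single variant lookup, but a genomic database must answer lookups across the whole genome. General-purpose composition then requires noise that grows with the square root of the number of variants. Here, we determine how much shared ancestry can reduce this cost when the genealogy is itself private. We give a mechanism that is $(\epsilon,\delta)$-differentially private on every database, for $\epsilon\le1$ and $\delta>0$. If the genomes descend from one founder through $M$ mutations and $R$ recombinations, it releases all $m$ allele counts with error at most $\big(M^{1/3}+(M\min\{M,R\})^{1/4}\big)/\epsilon$, up to a factor polylogarithmic in $m/\delta$. We prove a lower bound that matches this rate up to a factor $M^{o(1)}$, even for yes-or-no lookups. The lower bound is a worst case over histories in which a site may mutate more than once. It assumes $m\ge M$, $\delta\le\epsilon/(3M^2)$, and enough individuals for the problem to be nontrivial.

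## INTRODUCTION

Genomic beacons let researchers ask whether a variant occurs in a database. One answer reveals little, but answers at many sites can show whether a given person contributed data (Homer et al., 2008; Shringarpure and Bustamante, 2015; Raisaro et al., 2017). A privacy guarantee for a beacon therefore has to cover all of its answers together.

Cho et al. (2020) found the optimal differentially private mechanism for one lookup. They left open whether the structure of biomedical queries allows many of them to be answered more cheaply than by general-purpose composition. For unstructured data it does not. Answering $m$ lookups requires error of order $\sqrt m/\epsilon$, up to logarithmic factors (Bun et al., 2014).

Genomes, however, are copied from common ancestors, and they differ only through mutation and recombination. If the genealogy were a public tree with publicly placed variants, known methods would give polylogarithmic error (Ghazi et al., 2023). The difficulty is that the genealogy of a cohort is as sensitive as its genomes. Fixing a public population model does not solve the problem either. As Cho et al. showed, a guarantee that relies on such a model can fail on data that depart from it.

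Here, we determine the worst-case cost of genome-wide lookup under a hidden genealogy, up to logarithmic and subpolynomial factors. Privacy is required on every database, and ancestry is used only to establish accuracy. When recurrent mutation is allowed and $\delta$ is inverse-polynomially small, the cost is governed by

$$H(M,R)=M^{1/3}+\big(M\min\{M,R\}\big)^{1/4},$$

where $M$ and $R$ count the mutations and recombinations in the history of the sample. To our knowledge, earlier techniques placed the answer only between $M^{1/3}$ and $M^{1/2}$, for every $R\le M$. We show that every exponent in this interval occurs.

The upper bound uses noise whose correlations are fitted to the genomes in a stable way. The lower bound is our main technical contribution. It constructs a family of genomes with a very short history on which any accurate beacon can still be traced.

> **Box 1. Glossary**
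>
> **Database.** A list $X=(x_1,\dots,x_n)$ of haplotypes $x_i\in\{0,1\}^m$, over $m\ge2$ sites in a public order. The count at site $j$ is $c_j=\sum_i x_{ij}$.
>
> **$(M,R)$-history.** A sequence of haplotypes that begins with an arbitrary founder and continues with at most $M$ mutations and at most $R$ recombinations, where $M\ge1$. A mutation copies an earlier haplotype and flips one site. A recombination joins a prefix of one earlier haplotype to the complementary suffix of another. This is an ancestral recombination graph with recurrent mutation allowed (see Gusfield, 2014). A history is *infinite-sites* if no site mutates twice.
>
> **$\mathcal G(M,R)$.** The set of databases whose rows all occur in one $(M,R)$-history.
>
> **Detection threshold.** Let $1\le\tau\le n$ be an integer. A mechanism with output $a\in\{0,1\}^m$ has detection threshold $\tau$ on a set of databases if, for each such database and each site $j$, $P(a_j=1)\le1/3$ when $c_j=0$ and $P(a_j=1)\ge2/3$ when $c_j\ge\tau$.

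## RESULTS

### Overview of Our System

The server privately divides the genome into blocks in which the haplotypes lie near a low-dimensional subspace. In each block it fits an ellipsoid to the haplotypes and shrinks the few that fall outside it. It then adds Gaussian noise shaped like the ellipsoid to their sum. The ellipsoid is never published, and replacing one individual changes it only slightly.

The server releases the resulting vector of counts once. Users can then perform any number of lookups, in any order, at no further privacy cost.

### Shared Ancestry Reduces the Noise Needed for Genome-Wide Lookup

On every database in $\mathcal G(M,R)$, with high probability, all released counts are within $H(M,R)/\epsilon$ of the truth, up to a factor polylogarithmic in $m/\delta$ (Theorem 1). The mechanism is not told $M$, $R$, or the history. The bound does not depend on the number of individuals. Rounding the counts to yes or no gives a detection threshold of the same order.

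In particular, sequences that do not recombine can be released with error proportional to the cube root of the number of mutations.

### Recombination Sets the Limit for Every Private Mechanism

Suppose that $m\ge M$ and $\delta\le\epsilon/(3M^2)$. Then any detection threshold that a private mechanism achieves on $\mathcal G(M,R)$ is at least $H(M,R)/(\epsilon M^{o(1)})$ (Theorem 2). Table 1 lists the resulting regimes. In the middle regime, the genome is as costly to release as $\sqrt{MR}$ unrelated variants.

**Table 1. Worst-Case Detection Threshold under a Hidden Genealogy**

| Recombinations | Optimal threshold | Also proved for infinite-sites histories |
|---|---|---|
| $R\le M^{1/3}$ | $M^{1/3}/\epsilon$ | both bounds |
| $M^{1/3}<R<M$ | $(MR)^{1/4}/\epsilon$ | upper bound |
| $R\ge M$ | $M^{1/2}/\epsilon$ | both bounds |

Entries hold under the assumptions of Theorems 1 and 2. They omit polylogarithmic factors, and the last two rows also omit a factor $M^{o(1)}$.

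### Diploid Genomes and Association Tests

If each person contributes two haplotypes, running the mechanism with parameters $(\epsilon/2,\delta/4)$ protects both. The error bound also holds after any set of rows is replaced by zeros. The counts among cases and among controls can therefore be released at every site with the same order of error. These are the counts needed for the chi-squared tests considered by Cho et al.

## DISCUSSION

Our results answer the composition question of Cho et al. for variant lookup on related genomes. Ancestry gives a polynomial saving over $\sqrt M$ whenever recombinations are polynomially rarer than mutations. This is the natural regime for mitochondrial DNA, the non-recombining part of the Y chromosome, and clonal pathogens. When the two kinds of event are comparably frequent, as in human autosomes, a short history alone gives no polynomial saving. That conclusion holds even for infinite-sites histories (Corollary 2.1).

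Allowing $\delta>0$ is necessary, by the packing argument of Hardt and Talwar (2010). For each $x\in\{0,1\}^M$, the database with $\tau$ copies of $x$ and all other rows zero belongs to $\mathcal G(M,0)$. If an $(\epsilon,0)$-private mechanism answers all $M$ lookups correctly with probability $2/3$, then $2^M\cdot\frac23e^{-\epsilon\tau}\le1$. Hence $\tau=\Omega(M/\epsilon)$.

Several questions remain. Our guarantee is asymptotic, and its logarithmic factors would have to be reduced before deployment. We do not know whether the factor $M^{o(1)}$ can be removed, or what the exponent is for infinite-sites histories when $M^{1/3}\ll R\ll M$. Finally, our hard instances are adversarial, and typical samples from a coalescent model may be easier.

## STAR★METHODS

## METHOD DETAILS

### Review of Differential Privacy

Two databases are neighbors if they differ in one row. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if

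$$P(\mathcal A(X)\in S)\le e^\epsilon P(\mathcal A(X')\in S)+\delta$$

for all neighbors $X,X'$ and all events $S$. We use the following standard facts.

1. If $0\le f\le F$, then $\mathbb Ef(\mathcal A(X))\le e^\epsilon\,\mathbb Ef(\mathcal A(X'))+\delta F$.
2. For databases that differ in $g$ rows, the definition holds with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.
3. If a statistic changes by at most $s$ between neighbors, adding Laplace noise of scale $s/\epsilon$ is $(\epsilon,0)$-DP (Dwork et al., 2006).
4. An adaptive composition of $(\epsilon_i,\delta_i)$-DP mechanisms with $\sum_i\epsilon_i^2\le s^2$ is $\big(s^2/2+s\sqrt{2\ln(1/\delta')},\ \delta'+\sum_i\delta_i\big)$-DP for every $\delta'\in(0,1)$ (Kairouz et al., 2017).

### Previous Methods for Genome-Wide Release with Privacy

*Mechanisms.* Independent Gaussian noise gives error about $\sqrt m/\epsilon$. Private averaging that adapts to the diameter of the data (Tsfadia et al., 2022) improves this to about $\sqrt M/\epsilon$ on $\mathcal G(M,R)$. Private subspace estimation avoids a polynomial dependence on the dimension when the data have a large spectral gap (Singhal and Steinke, 2021; Tsfadia, 2024), but a genealogy need not produce one. Dagan et al. (2024) and Gaucher et al. (2026) study the related problem of estimating the mean of an anisotropic distribution with unknown covariance. Ye et al. (2020) use linkage for a different goal, that of hiding selected genotypes under a known model.

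We take the idea of noise with a stable, unpublished covariance from Brown et al. (2021, 2023) and Kuditipudi et al. (2023). Their estimators are designed for more rows than dimensions. Our covariance is a penalized variant of Tyler's (1987) estimator, whose objective is geodesically convex (Wiesel, 2012). Deriving stability from strong convexity follows Chaudhuri et al. (2011) and, on manifolds, Reimherr et al. (2021). Private recursive splitting is also a known device (Zhang et al., 2016).

*Lower bounds.* Bun et al. (2014) derived privacy lower bounds from fingerprinting codes. The code of Boneh and Shaw (1998) has nested rows, so it has a history without recombination. The $M^{1/3}$ part of Theorem 2 is their argument, which we include for completeness. The code of Tardos (2008) needs only about $n^2$ sites for $n$ rows. However, it contains about $n^3$ independent bits, so its history needs about $n^3$ events. Our construction can trace $n$ rows with $n^{2+o(1)}$ events. It combines the ordered thresholds of Boneh and Shaw with the random biases of Tardos and of Dwork et al. (2015), but it applies those biases to inheritance at every level of a pedigree.

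### Our Approach: Noise Adapted to a Hidden Genealogy

**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\delta,\beta\le1/2$. There is a mechanism that is $(\epsilon,\delta)$-DP on all databases and whose output $\hat c\in\mathbb R^m$ has the following property. For all $M$, $R$ and $X\in\mathcal G(M,R)$, with probability at least $1-\beta$,*

$$\max_j|\hat c_j-c_j|=O\!\left(\frac{H(M,R)}{\epsilon}\,\ln^6\frac{m}{\delta\beta}\right).$$

We first construct a mechanism for one block. We then show that every genealogy has a good division into blocks, and that one can be found privately.

#### A stable ellipsoid for one block

Consider rows $x_i\in\{0,1\}^d$ with $d\le m$. Put $L=2\ln m$, and fix $r\ge1$ and $0<\gamma\le1/8$. For a positive definite matrix $A$, define

$$q_i(A)=x_i^\top A^{-1}x_i,\qquad F_r(A)=\tfrac12\|\ln A\|_F^2+\gamma\sum_i\ln\max\{1,\,q_i(A)/r\}.$$

Write $\Phi_r=\min_AF_r(A)$. Zero rows contribute nothing and are omitted from the sums below. Call a block *$h$-flat* if all its rows lie within Euclidean distance $h$ of one linear subspace of dimension at most $h$.

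We use the metric $\operatorname{dist}(A,A')=\|Y\|_F$, where $Y=\ln(A^{-1/2}A'A^{-1/2})$. The geodesic from $A$ to $A'$ is $A(t)=A^{1/2}e^{tY}A^{1/2}$ for $0\le t\le1$. It satisfies (Bhatia, 2007, Chapter 6)

$$\|\ln A(t)\|_F^2\le(1-t)\|\ln A\|_F^2+t\|\ln A'\|_F^2-t(1-t)\operatorname{dist}(A,A')^2.\tag{1}$$

**Lemma 1.** *The function $F_r$ has a unique minimizer $A$. Put $\kappa_r=\operatorname{tr}\ln A$ and $q_i=q_i(A)$.*

*(a) The minimizers for neighboring databases are at distance at most $2\gamma$.*

*(b) At most $\kappa_r/\gamma$ rows have $q_i>r$. Moreover, $A_{jj}\le1+\kappa_r/r$ for every $j$, and*

$$\sum_{i:\,q_i>r}x_ix_i^\top/q_i\preceq(L/\gamma)A.$$

*(c) The value $\Phi_r$ changes by at most $\gamma L$ between neighbors, and $\kappa_{3r}\le\Phi_r$.*

*(d) If the block is $h$-flat with $h\ge1$, then $\Phi_{2h^2}\le hL^2$.*

*Proof.* (a) Along a geodesic, $\ln q_i(A(t))$ has the form $\ln\sum_l\alpha_le^{-ty_l}$, where $\alpha_l\ge0$ and the $y_l$ are the eigenvalues of $Y$. This function is convex in $t$, and its slope is at most $\|Y\|_F$ in absolute value. Each data term of $F_r$ is therefore geodesically convex and $\gamma$-Lipschitz.

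The sublevel sets of $F_r$ are compact, so a minimizer $A$ exists. Equation 1 gives

$$F_r(A')\ge F_r(A)+\tfrac12\operatorname{dist}(A,A')^2$$

for every $A'$, which proves uniqueness. Take $A'$ to be the minimizer for a neighbor, and add the same inequality with the two databases exchanged. All shared terms cancel, leaving $\operatorname{dist}(A,A')^2\le2\gamma\operatorname{dist}(A,A')$.

(b) Let $z_i=A^{-1/2}x_i/\sqrt{q_i}$, a unit vector. At $t=0$, the derivative of $\frac12\|\ln A(t)\|_F^2$ is $\operatorname{tr}(Y\ln A)$, and that of $\ln q_i(A(t))$ is $-z_i^\top Yz_i$. The first-order condition for a sum of maxima of smooth functions gives

$$\ln A=\gamma\sum_is_iz_iz_i^\top,\qquad\text{equivalently}\qquad A\ln A=\gamma\sum_is_i\,x_ix_i^\top/q_i.\tag{2}$$

Here $s_i\in[0,1]$, with $s_i=1$ if $q_i>r$ and $s_i=0$ if $q_i<r$. Thus $A\succeq\mathrm{Id}$ and $\kappa_r=\gamma\sum_is_i$, which proves the first claim. The bound on $A_{jj}$ follows from $A-\mathrm{Id}\preceq A\ln A$.

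Let $\alpha$ be the largest eigenvalue of $A$. Equation 2 gives $\alpha\ln\alpha\le m\kappa_r\le m^2\ln\alpha$, so $\alpha\le m^2$. Hence $A\ln A\preceq LA$, and Equation 2 gives the last claim.

(c) Since $A\succeq\mathrm{Id}$, any possible row contributes between $0$ and $\gamma\ln m$ to $F_r(A)$. Evaluating each database's objective at the other's minimizer proves the first claim.

For the second, take $A$ and $s_i$ from Equation 2 at radius $3r$, and put

$$G(A')=\tfrac12\|\ln A'\|_F^2+\gamma\sum_is_i\ln\frac{q_i(A')}{3r}.$$

This function is geodesically convex and stationary at $A$, so $G(A')\ge G(A)\ge0$ for every $A'$. Therefore $F_r(A')\ge G(A')+\kappa_{3r}\ln3\ge\kappa_{3r}$.

(d) Let $\Pi$ be the orthogonal projection onto the subspace, and take $A'=\mathrm{Id}+(m-1)\Pi$. Then $q_i(A')\le1+h^2\le2h^2$ for every $i$. Hence $F_{2h^2}(A')\le\frac12h\ln^2m$. ∎

#### Releasing the counts in one block

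With $A$ as in Lemma 1, define

$$w_i=\min\{1,\sqrt{r/q_i}\},\qquad\mu=\sum_iw_ix_i,\qquad\sigma=15L\sqrt r/\gamma.$$

The *block release* is one sample $\hat c$ from $N(\mu,\sigma^2A)$.

**Lemma 2.** *For every $\Lambda\ge1$, the block release is $(13\gamma\Lambda,\,2e^{-\Lambda})$-DP. For each site $j$, with probability at least $1-2e^{-\Lambda}$,*

$$|\hat c_j-c_j|\le\Big(\kappa_r+15L\sqrt{2\Lambda(r+\kappa_r)}\Big)\Big/\gamma.$$

*Proof.* By Lemma 1(b), the bias at site $j$ is at most $\kappa_r/\gamma$, and the variance is at most $\sigma^2(1+\kappa_r/r)$. The Gaussian tail bound gives the accuracy claim.

For privacy, let primes refer to a neighbor that differs in row 1. Put $\Gamma=A^{1/2}A'^{-1}A^{1/2}-\mathrm{Id}$. Lemma 1(a) gives

$$\|\Gamma\|_F\le4\gamma\le\tfrac12,\qquad e^{-1/4}A\preceq A'\preceq e^{1/4}A.$$

Let $S$ be the set of $i\ne1$ with $q_i>r$ or $q_i'>r$. Applying Lemma 1(b) to both databases yields

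$$\sum_{i\in S}z_iz_i^\top\preceq(1+e^{1/2})(L/\gamma)\,\mathrm{Id}\preceq(3L/\gamma)\,\mathrm{Id}.\tag{3}$$

Every other $i\ne1$ has $w_i=w_i'=1$. For $i\in S$ we have $q_i'/q_i=1+z_i^\top\Gamma z_i\ge e^{-1/4}$, and so

$$|w_i-w_i'|\sqrt{q_i}\le\sqrt r\,\big|1-\sqrt{q_i/q_i'}\big|\le\sqrt r\,|z_i^\top\Gamma z_i|\le\sqrt r\,\|\Gamma z_i\|.$$

For any unit vector $y$, the Cauchy–Schwarz inequality and Equation 3 now give

$$\sum_{i\in S}|w_i-w_i'|\sqrt{q_i}\,|y^\top z_i|\le\sqrt r\Big(\sum_{i\in S}\|\Gamma z_i\|^2\Big)^{1/2}\Big(\sum_{i\in S}(y^\top z_i)^2\Big)^{1/2}\le\sqrt r\,\frac{3L}\gamma\|\Gamma\|_F\le12L\sqrt r.$$

The two versions of row 1 add at most $(1+e^{1/8})\sqrt r$. Hence $\nu=A^{-1/2}(\mu'-\mu)/\sigma$ has norm at most $\gamma$.

After an affine change of coordinates, the two output distributions are $N(0,\mathrm{Id})$ and $N(\nu,(\mathrm{Id}+\Gamma)^{-1})$. Their log-likelihood ratio at $\zeta\sim N(0,\mathrm{Id})$ is

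$$\tfrac12(\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma)-\zeta^\top(\mathrm{Id}+\Gamma)\nu+\tfrac12\big(\operatorname{tr}\Gamma-\ln\det(\mathrm{Id}+\Gamma)\big)+\tfrac12\nu^\top(\mathrm{Id}+\Gamma)\nu.$$

We have $\ln\mathbb Ee^{s(\zeta_1^2-1)}\le2s^2$ for $|s|\le1/4$. Diagonalizing $\Gamma$ therefore gives $\mathbb E\exp\big((\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma)/(16\gamma)\big)\le e^{1/8}$. So the first term exceeds $9\gamma\Lambda$ with probability at most $e^{-\Lambda}$. The second exceeds $\frac32\gamma\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$. The last two total at most $8\gamma^2+\frac34\gamma^2$.

The log-likelihood ratio is thus at most $13\gamma\Lambda$ except with probability $2e^{-\Lambda}$, which implies the privacy claim. ∎

#### Every genealogy divides into flat blocks

**Lemma 3.** *If $X\in\mathcal G(M,R)$, the sites can be partitioned into $B$ intervals that are all $h$-flat, for integers $h,B\ge1$ with $h\sqrt B=O(H(M,R))$.*

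*Proof.* Every haplotype agrees with the founder outside the mutated sites. The whole genome is therefore $\lceil\sqrt M\rceil$-flat, which settles the case $R\ge M$.

Otherwise put $f=\lfloor\min\{M^{1/3},\sqrt{M/R}\}\rfloor\ge1$, with $M/0=\infty$. List the recombination breakpoints in genomic order, with multiplicity, and cut at every $f$-th one. List the mutations in the same way, and cut on both sides of the site of every $f^3$-th one. This creates $B\le1+R/f+2M/f^3$ intervals. A single site is $1$-flat. Every longer interval has fewer than $f$ interior breakpoints and fewer than $f^3$ mutations.

Fix such an interval, and restrict all haplotypes to it. Link each haplotype to the earlier one from which it was copied on the interval. Only the founder and the recombinants with an interior breakpoint have no such parent, so the links form at most $f$ trees. Each link changes at most one site, and fewer than $f^3$ links change any site.

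Walk around each tree, crossing every link twice. Mark the starting haplotype, and mark the current haplotype after every $f^2$ changes. At most $3f$ haplotypes are marked in total. Every row is within Hamming distance $f^2$ of a marked haplotype, and hence within Euclidean distance $f$ of their span. So the interval is $h$-flat with $h=3f$, and

$$h^2B\le9(f^2+Rf+2M/f)=O\big(M^{2/3}+\sqrt{MR}\big).\qquad∎$$

Replacing rows by zeros preserves flatness. This justifies the earlier remark on cases and controls.

#### Proof of Theorem 1: finding the blocks privately

Pad the genome with zero sites so that $m=2^\ell$. Put $L=2\ln m$ and $\Lambda=10\ln(m/(\delta\beta))$.

> **Algorithm 1. Genome-wide release**
>
> For every pair $(h,B)$ of powers of two in $[1,m]$, perform the following run.
>
> 1. Set $K=2B\ell$ and $\gamma=\epsilon/(20\Lambda^3\sqrt K)$. Start a queue that contains the whole genome.
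> 2. Remove an interval from the queue. Test it by computing its value $\Phi_{2h^2}$ and adding Laplace noise of scale $L$.
> 3. If the result is at most $hL^2+\Lambda L$, accept the interval and perform its block release with $r=6h^2$. Otherwise reject it and put its two halves in the queue.
> 4. The run succeeds when the queue is empty. It fails if it rejects a single site or would need more than $K$ tests. Until one of these happens, return to step 2.
>
> Output the counts from a successful run with the least $h\sqrt B$, or zero if there is none.

*Privacy.* There are $(\ell+1)^2\le\Lambda^2$ runs, and each makes at most $2K$ tests and releases. By Lemmas 1(c) and 2, each of these steps is $(13\gamma\Lambda,2e^{-\Lambda})$-DP. The squares of their first parameters sum to at most $\epsilon^2/\Lambda^2$. By fact 4 with $\delta'=e^{-\Lambda}$, the algorithm is DP with parameters

$$\frac{\epsilon^2}{2\Lambda^2}+\epsilon\sqrt{2/\Lambda}\le\epsilon\qquad\text{and}\qquad(1+8m^4)e^{-\Lambda}\le\delta.$$

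*Accuracy.* With probability at least $1-4m^4e^{-\Lambda}\ge1-\beta$, every Laplace variable has absolute value at most $\Lambda L$, and every released count obeys the bound in Lemma 2. Assume this event.

By Lemma 1(c), each accepted block has

$$\kappa_{6h^2}\le\Phi_{2h^2}\le hL^2+2\Lambda L\le3h\Lambda^2.$$

Every successful run therefore has error $O(h\Lambda^{5/2}/\gamma)=O(\Lambda^6h\sqrt B/\epsilon)$.

It remains to exhibit a successful run with $h\sqrt B=O(H(M,R))$. Take the partition in Lemma 3, and round $h$ and $B$ up to powers of two. We may assume $h\le m$, since every interval is $m$-flat. Subintervals of an $h$-flat interval are $h$-flat. By Lemma 1(d), a rejected interval must therefore contain a boundary of the partition in its interior. Each boundary is interior to at most $\ell$ dyadic intervals. The run thus rejects no single site and makes at most $1+2(B-1)\ell\le K$ tests. ∎

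### Optimality of Our Mechanism

**Theorem 2.** *There are absolute constants $C$ and $M_0$ with the following property. Let $m\ge M\ge M_0$, $R\ge0$, $0<\epsilon\le1$ and $\delta\le\epsilon/(3M^2)$. If an $(\epsilon,\delta)$-DP mechanism has detection threshold $\tau\le n$ on $\mathcal G(M,R)$, then*

$$\tau\ge\frac{M^{1/3}}{C\epsilon}\qquad\text{and}\qquad\tau\ge\frac{H(M,R)}\epsilon\,\exp\!\big(-C\sqrt{\ln M\,\ln\ln M}\big).$$

We will arrange the chromosomes of a pedigree along a line at each site, and let a random threshold decide which of them carry the variant. An accurate answer must change from no to yes as the threshold crosses the line. If it changes sharply within the descendants of one ancestor, that ancestor is exposed. Accuracy forces many ancestors to be exposed, whereas privacy allows only a few.

#### Reduction to a unit privacy budget

Suppose that $\tau\le n_0\lfloor1/\epsilon\rfloor$ and $m_0\le M$. Given a database with $n_0$ rows and $m_0$ sites, take between $0$ and $\lfloor1/\epsilon\rfloor$ copies of each row, with fixed multiplicities that sum to $\tau$. Pad with zero rows and zero sites, and run the mechanism.

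By fact 2, this *reduced mechanism* is $(1,M^{-2})$-DP. If its input has an $(M,R)$-history with the zero founder, then

$$P(a_j=1)\ge\tfrac23\ \text{ on all-one columns},\qquad P(a_j=1)\le\tfrac13\ \text{ on all-zero columns}.\tag{4}$$

To prove $\tau\ge n_0/(2\epsilon)$, it therefore suffices to rule out a reduced mechanism for some $m_0\le M$. Throughout, $M$ is sufficiently large.

#### Histories without recombination

Take $m_0=M$ and $n_0=\lfloor M^{1/3}/10\rfloor$. Draw independent $\theta_j$ uniformly from $\{0,\dots,n_0\}$, and set $x_{ij}=\mathbf 1\{i\le\theta_j\}$. The rows are nested, so they have an infinite-sites $(M,0)$-history with the zero founder. Put

$$Z_i=\sum_ja_j\big(\mathbf 1\{\theta_j=i\}-\mathbf 1\{\theta_j=i-1\}\big).$$

The sum over $i$ telescopes, and Equation 4 gives $\sum_i\mathbb EZ_i\ge M/(3(n_0+1))$.

If row $i$ is replaced by zeros, the thresholds $i$ and $i-1$ produce the same column. The signs in $Z_i$ are then fair and independent given the database and the output, so $\mathbb EZ_i^2\le2M/(n_0+1)$. Applying fact 1 to the positive part of $Z_i$ shows that, on the original database,

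$$\sum_i\mathbb EZ_i\le e\sqrt{2Mn_0}+1.$$

These bounds are incompatible. This proves the first inequality of Theorem 2. It also proves the second when $R\le M^{1/3}$.

#### A pedigree with few recombinations

Since $\mathcal G(M,R)$ grows with $R$, we may now assume $M^{1/3}\le R\le M$. Set

$$b=\big\lceil e^{\sqrt{\ln M\ln\ln M}}\big\rceil,\qquad k=2b,\qquad\lambda=\ln^2M,\qquad t=b^7\lceil M/R\rceil.$$

Let $D$ be the largest integer with $2b^D\le(MR)^{1/4}/b^{10}$, and put $n_0=2b^D$. Then $tb^{D-1}\le M^{5/4}R^{-3/4}/b^4\le M/b^4$. Let $m_0$ be the largest multiple of $tb^{D-1}$ that is at most $M/b^2$. These choices give

$$n_0\ge(MR)^{1/4}/b^{11},\qquad m_0\ge M/(2b^2),\qquad n_0^2\sqrt t\le M/b^{16}.\tag{5}$$

Also $2\le D\le\sqrt{\ln M/\ln\ln M}$. Hence $\lambda$ and $2^D$ are $b^{o(1)}$, and $(C\lambda)^D\le b^{2+o(1)}$ for each constant $C$. We call a quantity *negligible* if it decays faster than every power of $M$, as $e^{-\lambda}$ and $e^{-b}$ do.

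*Inheritance.* Take a complete $b$-ary tree with generations $0,\dots,D$. Each node carries two chromosomes, numbered 0 and 1. A node $v$ in generation $g<D$ has $k$ *offspring*, namely the chromosomes of its children, numbered $1,\dots,k$. For $g<D$, divide the sites into consecutive *$g$-windows* of length $tb^g$.

Independently for each such $v$ and each $g$-window $I$, draw a *bias* $\phi_{I,v}$ uniformly from $[-\lambda,\lambda]$, and put $p_{I,v}=1/(1+e^{-\phi_{I,v}})$. For each offspring $u'$ of $v$, draw an independent bit $\xi_{I,u'}$ with mean $p_{I,v}$. On $I$, the offspring *copies* chromosome number $\xi_{I,u'}$ of $v$. We say that these biases and bits are drawn in generation $g$.

*Cells.* At each site $j$, every chromosome $u$ has a cell $J_j(u)\subseteq[0,1)$. The two root chromosomes have cells $[0,\frac12)$ and $[\frac12,1)$. Let $J_j(u,s)$ be the $s$-th of $k$ equal half-open parts of $J_j(u)$. If offspring number $s$ copies $u$ at site $j$, its cell is $J_j(u,s)$. At each site, the cells within a generation are disjoint.

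*Variants.* Draw thresholds $\theta_j$ independently of one another and of the pedigree. To draw $\theta_j$, choose $g$ uniformly from $\{0,\dots,D\}$, and then choose a uniform multiple of $1/(2k^g)$ in $[0,1]$. Chromosome $u$ carries variant $j$ exactly when $J_j(u)\subseteq[0,\theta_j)$. The database consists of the $n_0$ chromosomes in generation $D$.

*Length of the history.* Build the root chromosomes from the zero founder with at most $2m_0$ mutations. Build every other chromosome by splicing together the windows it copies, and then mutating the sites at which it differs from this mosaic. Each generation uses at most $km_0/t$ recombinations, and $Dkm_0/t\le R$.

An offspring can differ at site $j$ from the chromosome $u$ that it copies only if $\theta_j$ is interior to $J_j(u)$. This holds for at most one $u$ per generation, and the change is from 0 to 1. There are thus at most $(2+kD)m_0\le M$ mutations. Equation 4 therefore applies to every database that we generate.

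#### Scoring the answers

Let $\omega(y)=P(\theta_j=y)$. For an interval whose endpoints are possible thresholds, put

$$\Delta_j\big([y,y')\big)=\frac{\mathbf 1\{\theta_j=y'\}}{\omega(y')}-\frac{\mathbf 1\{\theta_j=y\}}{\omega(y)}.$$

This quantity is additive when an interval is subdivided.

For $g<D$, a *segment* of generation $g$ is a pair $(I,u)$ consisting of a $g$-window and a chromosome in generation $g$. It has $k$ *slots* $(I,u,s)$, with scores

$$S(I,u,s)=\sum_{j\in I}a_j\,\Delta_j\big(J_j(u,s)\big).$$

The slot is *occupied* if offspring number $s$ copies $u$ on $I$. It is *flagged* if $|S(I,u,s)|>\eta_g$, where $\eta_g=b^{g+2}\sqrt t$. A segment is *exposed* if one of its slots is flagged. Let $N_g$ be the number of exposed segments in generation $g$. Each generation has $2km_0/t$ slots, so there are at most $M$ slots in all.

**Lemma 4.** *Condition on all biases and bits. An unoccupied slot is flagged with probability at most $2e^{2-\lambda}$. Any slot in generation $D-1$ is flagged with probability at most $2e^{3-\lambda}+M^{-2}$.*

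*Proof.* Consider an unoccupied slot $(I,u,s)$ in generation $g$. For $j\in I$, both endpoints of $J_j(u,s)$ have $1/\omega\le Q$, where $Q=3(D+1)k^{g+1}$. No row has a cell that meets $J_j(u,s)$, so these two thresholds produce the same column.

Let $\theta^*$ record all thresholds, except that it does not distinguish the two endpoints for $j\in I$. It determines the database. Given $\theta^*$ and $a$, the variables $\Delta_j=\Delta_j(J_j(u,s))$ are therefore independent, have mean zero, and are bounded by $Q$.

Let $\rho=\pm1/(Q\sqrt t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\big[e^{\rho S}\mid\theta^*,a\big]\le\prod_{j\in I}\big(1+\rho^2\,\mathbb E[\Delta_j^2\mid\theta_j^*]\big).$$

The factors on the right are independent, and $\mathbb E\Delta_j^2\le2Q$. Hence $\mathbb Ee^{\rho S}\le\exp(2|I|/(Qt))\le e^2$. Since $\eta_g\ge\lambda Q\sqrt t$, Markov's inequality proves the first claim.

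An occupied slot in generation $D-1$ can be vacated by flipping one bit. This changes one row and leaves the formula for the slot's score unchanged. Applying $(1,M^{-2})$-DP for each value of the thresholds proves the second claim. ∎

#### Privacy limits the exposure of ancestors

An ancestor can have many descendants, so group privacy is too weak to control its exposure. We instead pass the tests down the pedigree, one generation at a time.

Call a family of statistics $T_{I,u}$, indexed by the segments of generation $g$, *admissible* if it meets two conditions:

- each $T_{I,u}$ is a function of $a$, the thresholds, and the biases and bits drawn in generations before $g$;
- $|T_{I,u}|\le(2\lambda b)^g$.

Write $\mathbb E_{I,u}$ for expectation conditional on no offspring copying $u$ on $I$.

**Lemma 5.** *There is an absolute constant $C_0$ such that every admissible family in generation $g<D$ satisfies*

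$$\sum_{I,u}\big(\mathbb ET_{I,u}-\mathbb E_{I,u}T_{I,u}\big)\le(C_0\lambda\sqrt b)^{D-g}\Big(n_0\,\mathbb E\sum_{I,u}T_{I,u}^2\Big)^{1/2}+\frac{D-g}D.$$

*Proof.* We first rewrite the left side, and then use downward induction on $g$.

*Step 1: an identity.* Fix a $g$-window $I$ and a node $v$ in generation $g$, with chromosomes $u_0,u_1$. Let $T$ be $T_{I,u_0}$ or $T_{I,u_1}$. Write $\phi=\phi_{I,v}$ and $\psi(\phi)=\mathbb E[T\mid\phi]$. By admissibility, $\phi$ affects $T$ only through the $k$ bits that it governs. Differentiating their likelihood gives

$$\psi'(\phi)=\mathbb E\Big[T\sum_{u'}(\xi_{I,u'}-p_{I,v})\,\Big|\,\phi\Big],$$

where $u'$ ranges over the offspring of $v$. Integration by parts gives

$$\mathbb ET-\psi(-\lambda)=\mathbb E[(\lambda-\phi)\psi'(\phi)],\qquad\mathbb ET-\psi(\lambda)=-\mathbb E[(\lambda+\phi)\psi'(\phi)].$$

At $\phi=-\lambda$, all $k$ bits are zero except with probability $ke^{-\lambda}$. So $\psi(-\lambda)$ differs negligibly from $\mathbb E_{I,u_1}T$. Likewise, $\psi(\lambda)$ differs negligibly from $\mathbb E_{I,u_0}T$. Define

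$$V_{I,v}=(\lambda-\phi_{I,v})\,T_{I,u_1}-(\lambda+\phi_{I,v})\,T_{I,u_0}.$$

Up to a negligible error, the left side of the lemma equals

$$\sum_{I,v}\sum_{u'}\mathbb E\big[V_{I,v}(\xi_{I,u'}-p_{I,v})\big].\tag{6}$$

We also have

$$|V_{I,v}|\le2\lambda(2\lambda b)^g,\qquad\sum_{I,v}V_{I,v}^2\le4\lambda^2\sum_{I,u}T_{I,u}^2.\tag{7}$$

*Step 2: the case $g=D-1$.* Each offspring $u'$ is now a row of the database. With $v$ its parent node, put

$$W_{u'}=\sum_IV_{I,v}(\xi_{I,u'}-p_{I,v}).$$

Equation 7 gives $|W_{u'}|\le(2\lambda)^Dm_0/t\le M$.

Generate a replacement for row $u'$ from fresh bits with the same biases. Let $\tilde a$ be the output on the resulting neighbor. Let $\tilde W_{u'}$ be $W_{u'}$ evaluated with $\tilde a$ in place of $a$, keeping the original bits. By fact 1,

$$\mathbb EW_{u'}\le e\,\mathbb E|\tilde W_{u'}|+1/M.$$

Given the biases, the original bits of $u'$ are independent of one another and of everything else in $\tilde W_{u'}$. Replacing $a$ by $\tilde a$ does not change the distribution of $V_{I,v}$. Hence $\mathbb E\tilde W_{u'}^2\le\sum_I\mathbb EV_{I,v}^2$. By the Cauchy–Schwarz inequality, Expression 6 is at most

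$$e\Big(n_0k\,\mathbb E\sum_{I,v}V_{I,v}^2\Big)^{1/2}+n_0/M.$$

Since $n_0\le\sqrt M$, Equation 7 proves this case.

*Step 3: the case $g<D-1$.* For a segment $(I',u')$ of generation $g+1$, with $v$ the parent node of $u'$, put

$$T'_{I',u'}=\sum_{I\subset I'}V_{I,v}(\xi_{I,u'}-p_{I,v}).$$

The sum has $b$ terms, so this family is admissible by Equation 7. Expression 6 equals $\sum\mathbb ET'_{I',u'}$.

If no offspring copies $u'$ on $I'$, the database does not depend on the bits $\xi_{I,u'}$ for $I\subset I'$. Under this conditioning, and given the biases, those bits are independent of the $V_{I,v}$ and still have means $p_{I,v}$. Therefore $\mathbb E_{I',u'}T'_{I',u'}=0$. Expression 6 is thus exactly the left side of the lemma for the family $T'$.

For fixed $I'$ and $v$, the vector $(T'_{I',u'})_{u'}$ is the $k\times b$ matrix $(\xi_{I,u'}-p_{I,v})$ applied to the vector $(V_{I,v})_I$. Given the biases, the entries of this matrix are independent, centered, and bounded by one. Such a matrix has operator norm $O(\sqrt k+\sqrt b+s)$ except with probability $2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $s=\sqrt b$ and apply a union bound over $I'$ and $v$. With Equation 7, this gives

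$$\mathbb E\sum_{I',u'}(T'_{I',u'})^2\le C_0^2\lambda^2b\;\mathbb E\sum_{I,u}T_{I,u}^2+\text{negligible}.$$

Now apply the induction hypothesis to $T'$. Its multiplier is polynomially bounded in $M$, so all new error terms are negligible and total less than $1/D$. ∎

**Lemma 6.** *For every $g<D$, we have $\mathbb EN_g\le b^{5-g}n_0^2$.*

*Proof.* Let $T_{I,u}$ indicate that $(I,u)$ is exposed. The cells of $u$ depend only on bits drawn before generation $g$, so this family is admissible. If no offspring copies $u$ on $I$, all slots of the segment are unoccupied. By Lemma 4, $\mathbb E_{I,u}T_{I,u}$ is then negligible. Lemma 5 gives

$$\mathbb EN_g\le(C_0\lambda\sqrt b)^{D-g}\sqrt{n_0\,\mathbb EN_g}+2.$$

It follows that $\mathbb EN_g\le(C_0\lambda)^{2D}b^{D-g}n_0+4\le b^{5-g}n_0^2$. ∎

#### Proof of Theorem 2: accuracy requires more exposure than privacy allows

Let $Z=\sum_ja_j\Delta_j([0,1))$. The threshold 1 produces an all-one column, and the threshold 0 produces an all-zero column. Equation 4 therefore gives

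$$\mathbb EZ=\sum_j\big(P(a_j=1\mid\theta_j=1)-P(a_j=1\mid\theta_j=0)\big)\ge m_0/3.\tag{8}$$

Let $\mathcal E$ be the event that every flagged slot is occupied and that no slot in generation $D-1$ is flagged. By Lemma 4, $\mathcal E$ fails with probability $O(1/M)$. Since $|Z|\le3(D+1)m_0$, its failure contributes $o(m_0)$ to $\mathbb EZ$.

Let $U_g$ be the sum of the scores of the flagged slots in generation $g$. By additivity, $Z$ is the sum of all slot scores in generation 0. Using $t\ge b^7$, we obtain

$$Z\le U_0+(2km_0/t)\,\eta_0=U_0+4b^3m_0/\sqrt t=U_0+o(m_0).$$

For $g\le D-2$, consider a segment $(I',u')$ of generation $g+1$. The quantity $\sum_{j\in I'}a_j\Delta_j(J_j(u'))$ can be written in two ways. It is the sum of the scores of the segment's own $k$ slots. It is also the sum of the scores of the $b$ slots in generation $g$ that $u'$ occupies within $I'$.

Add this identity over all segments of generation $g+1$ that are exposed or that occupy a flagged slot. There are at most $N_{g+1}+kN_g$ of them. On $\mathcal E$, every flagged slot of either generation appears exactly once. Every other term has absolute value at most $\eta_{g+1}$. Hence, on $\mathcal E$,

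$$U_g-U_{g+1}\le(N_{g+1}+kN_g)\cdot2k\,\eta_{g+1}.$$

By Lemma 6, the right side has expectation at most $16b^{10}n_0^2\sqrt t$. On $\mathcal E$ we also have $U_{D-1}=0$. Summing over $g$ and using Equation 5 gives

$$\mathbb EZ\le16Db^{10}n_0^2\sqrt t+o(m_0)\le16DM/b^6+o(m_0)=o(m_0).$$

This contradicts Equation 8. No reduced mechanism exists, and so

$$\tau\ge\frac{n_0}{2\epsilon}\ge\frac{(MR)^{1/4}}{2b^{11}\epsilon}.$$

Since $H(M,R)\le2(MR)^{1/4}$ for $M^{1/3}\le R\le M$, the theorem follows. ∎

**Corollary 2.1.** *Under the assumptions of Theorem 2, suppose that the detection threshold is required only on databases with an infinite-sites $(M,R)$-history. Then $\tau\ge M^{1/3}/(C\epsilon)$. Moreover, $\tau\ge\min\{M,R\}^{1/2-o(1)}/\epsilon$ as $\min\{M,R\}\to\infty$.*

*Proof.* The nested construction already has an infinite-sites history, which gives the first bound.

For the second, use the pedigree with both parameters equal to $M'=\lfloor\min\{M,R\}/3\rfloor$. It has at most $M'$ sites, and all its mutations change 0 to 1. First create the haplotype that carries all of these variants, mutating each site once. Each mutation in the pedigree can then be replaced by at most two recombinations that import one site from this haplotype. The result is an infinite-sites $(M',3M')$-history. The proof of Theorem 2 now applies with $M'$ in place of both $M$ and $R$. ∎

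## DATA AND CODE AVAILABILITY

This study is theoretical and generated no data or code. Theorem 1 concerns exact minimizers and exact sampling, and we make no claim about running time.
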